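# The limits of matrix regularization: a negative answer to Mann's problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether two matrices fixed in advance, one driving Mann's iteration and one regularizing its output, can approximate fixed points of all continuous self-mappings of a compact convex set. Take a convex set of dimension at least three in a Hilbert space, any real row-finite matrices, and $\varepsilon>0$. We show that for some $(1+\varepsilon)$-Lipschitz mapping the output does not even approach the fixed point set. The obstruction applies to every deterministic continuous method on a cube that treats the coordinates separately, and in that class dimension three is the exact threshold. On a Hilbert cube, averaging matrices fail for $(1+\varepsilon)$-Lipschitz mappings with a unique fixed point. This failure persists, with positive probability, if the matrices are random and a set of indices of density zero is discarded.

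**MSC:** 47H10; 47J25; 40C05; 54E52

**Keywords:** Mann iteration; Toeplitz matrix; Brouwer theorem; Schauder theorem; Baire category

## 1 Introduction and results

This section states the results, and Section 2 contains their proofs.

Let $C$ be a nonempty compact convex subset of a real Hilbert space $H$ and let $T:C\to C$ be continuous. By the theorems of Brouwer and Schauder, $\operatorname{Fix}(T)\neq\emptyset$. In 1953 Mann [1] proposed to reach a fixed point by averaging the previous iterates with a triangular matrix. Marino, Cianciaruso and Hussain [2] introduced a second matrix, which regularizes the iterates of $T$, and obtained strong convergence of a viscosity scheme for nonspreading mappings. We investigate how far the use of two matrices can go.

A *matrix method* is a process

$$
v_n=\sum_{k=1}^{n}a_{n,k}x_k,\qquad x_{n+1}=Tv_n,\qquad y_n=\sum_{k\ge1}b_{n,k}x_k, \tag{1.1}
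$$

where the point $x_1$ and the real row-finite matrices $(a_{n,k})$, $(b_{n,k})$ do not depend on $T$. It is *positive* if all rows are probability vectors. For other methods, $T$ must be defined on all of $H$.

Only the output $(y_n)$ is required to behave well. So (1.1) includes every sequence built from $x_1$ by applications of $T$ and linear combinations with preassigned coefficients: it suffices to list the arguments of $T$ as $v_1,v_2,\dots$. Examples are the Mann, Ishikawa and inertial iterations, Baillon's ergodic means [3], and Halpern's iteration and the scheme of [2] with anchor $x_1$.

By *Mann's problem* for $C$ we mean the following question. Is there one matrix method whose output converges to a fixed point for every continuous $T:C\to C$? A weaker requirement is that $(y_n)$ *approaches* $\operatorname{Fix}(T)$, that is, $\operatorname{dist}(y_n,\operatorname{Fix}(T))\to0$. In a compact set this means that all cluster points are fixed, which is the property that regularization supplies in [2, Lemma 1.1].

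On an interval the Cesàro matrix solves the problem. Mann proved this for mappings with a unique fixed point, and Franks and Marzec [4] proved it in general. For nonexpansive mappings, Krasnosel'skii's iteration [5] converges on every $C$.

The earlier counterexamples known to us concern particular schemes. Borwein and Borwein [6] and Chidume and Mutangadura [7] gave Lipschitz mappings on which the one-step Mann recursion fails. Such a failure may be repaired by changing the scheme: the mapping in [7] is a pseudocontraction, so Ishikawa's iteration [8] converges for it. Epperlein and Wirth [9] recently determined the stability regions of moving-average matrices for linear mappings. The lower bounds of Hirsch, Papadimitriou and Vavasis [10] apply to all methods, but they restrict only the speed of convergence. The impossibility theorems of Hart and Mas-Colell [11] and of Milionis, Papadimitriou, Piliouras and Spendlove [12] concern autonomous dynamics in games.

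Our first result allows time dependence, unbounded memory and nonlinear updates. Put $I=[-1,1]$ and write $T=(T_1,\dots,T_d)$. A *coordinatewise method* on $I^d$ is a process

$$
v_n^i=\varphi_n^i(T_iv_1,\dots,T_iv_{n-1}),\qquad
y_n^i=\psi_n^i(T_iv_1,\dots,T_iv_{m_n}),\qquad 1\le i\le d, \tag{1.2}
$$

where the integers $m_n$ and the continuous $I$-valued functions $\varphi_n^i,\psi_n^i$ do not depend on $T$. Matrix methods, combined with projection onto the cube, are of this form.

**Theorem 1.1** *Let $d\ge3$ and $\varepsilon>0$. For every coordinatewise method on $I^d$ there is a $C^\infty$ mapping $T:I^d\to I^d$ such that $T-\mathrm{Id}$ is $\varepsilon$-Lipschitz and $(y_n)$ has a cluster point which is not a fixed point of $T$.*

The dimension cannot be lowered. On the square, approaching $\operatorname{Fix}(T)$ is possible, although convergence is not. A *random* method is one chosen measurably at random, with a law independent of $T$.

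**Theorem 1.2**

*(i) There is a coordinatewise method on $I^2$ whose output approaches $\operatorname{Fix}(T)$ for every continuous $T:I^2\to I^2$.*

*(ii) Let $\varepsilon>0$. For every deterministic or random coordinatewise method on $I^2$ there is a $C^\infty$ mapping $T:I^2\to I^2$ such that $T-\mathrm{Id}$ is $\varepsilon$-Lipschitz and, with positive probability, $(y_n)$ does not converge to a fixed point.*

**Corollary 1.3** *Let $C\subset H$ be convex, let $\varepsilon>0$, and let a matrix method be given. If $\dim C\ge2$, there is a $(1+\varepsilon)$-Lipschitz mapping $T:H\to C$ with compact range for which $(y_n)$ does not converge to a fixed point. If $\dim C\ge3$, it can be chosen so that neither $\operatorname{dist}(y_n,\operatorname{Fix}(T))$ nor $\|y_n-Ty_n\|$ tends to zero.*

Thus Mann's problem has a positive answer exactly when $\dim C\le1$. For compact $C$, the Lipschitz constant cannot be reduced to $1$, by [5].

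One might still hope for a positive result by assuming uniqueness of the fixed point, as Mann did, by choosing the matrices at random, or by ignoring a sparse set of indices. In infinite dimension even these three concessions together do not suffice for positive methods. Below, a self-mapping $T$ of $Q$ is extended to the whole space as $T\circ P_Q$, where $P_Q$ is the metric projection.

**Theorem 1.4** *There are a compact convex set $Q\ni0$ in a separable Hilbert space and a point $x^*\in Q$ such that the following hold for $x_1=0$ and each $\varepsilon\in(0,1)$.*

*(i) There is a random mapping $T:Q\to Q$, with $T-\mathrm{Id}$ always $\varepsilon$-Lipschitz on $Q$ and $\operatorname{Fix}(T)=\{x^*\}$, such that every positive matrix method satisfies*

$$
\mathbb P\big(\|y_n-x^*\|\le 1/2\big)\le\varepsilon\quad\text{for all }n. \tag{1.3}
$$

*(ii) For each $\Lambda\ge1$ there is a random Lipschitz mapping $T:Q\to Q$ with $\operatorname{Fix}(T)=\{x^*\}$ such that (1.3) holds whenever both matrices have absolute row sums at most $\Lambda$.*

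*(iii) There are $c>0$ and a random mapping $T:Q\to Q$, with $T-\mathrm{Id}$ always $\varepsilon$-Lipschitz on $Q$, such that every matrix method satisfies $\mathbb P(\|y_n-Ty_n\|\ge c)\ge c$ for all $n$.*

*In each case, given a deterministic or random method of the class concerned, some realization of $T$ has the following property: with positive probability, $(y_n)$ does not approach $\operatorname{Fix}(T)$ along any set of indices of density one.*

Part (ii) covers matrices that are regular in the sense of Toeplitz, including those with negative entries.

**Remark 1.5** The method in Theorem 1.2(i) is nonlinear. We do not decide whether a matrix method can approach $\operatorname{Fix}(T)$ for all continuous self-mappings of the square. Theorem 1.1 makes no assertion about random methods, convergence in density, or mappings with a unique fixed point. Methods whose coefficients are computed from norms or inner products of the iterates lie outside (1.1) and (1.2).

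Theorem 1.1 uses a triangular mapping, in which no coordinate can receive information from the later ones. The first coordinate forces the second to keep crossing an interval, and the third must then follow it over a fold whose position the second cannot know.

Theorem 1.2(i) uses the idea of an essential component of the fixed point set, due to Kinoshita [13]. The parity rule on a binary tree in Lemma 2.3 follows an idea of Simon and Tomkowicz [14, 15]; see also the recursive tree processes of Aldous and Bandyopadhyay [16]. We prove the estimate we need, and then add a test which makes the fixed point unique while keeping it out of reach.

## 2 Proofs

We write $\kappa$ for the projection of $\mathbb R$ onto $I$. Let $\lambda(t)=e^{-1/t}$ for $t>0$ and $\lambda(t)=0$ for $t\le0$. Both $\lambda(t)$ and $\lambda(|t|)$ are $C^\infty$ and $1$-Lipschitz, with values in $[0,1)$.

We use the following form of Baire's theorem.

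**(B)** If continuous real functions $f_n$ on a nonempty completely metrizable space tend pointwise to zero, then for each $\gamma>0$ there are a nonempty open set $U$ and an integer $N$ such that $|f_n|\le\gamma$ on $U$ for all $n\ge N$.

Let $\mathcal P$ be the set of triples $p=(c,g,h)\in I\times C^\infty(I)^2$ such that $g$ and $h$ vanish at $c$ together with all their derivatives, and

$$0\le g'\le1,\qquad |h'|\le1.$$

This set is closed, hence completely metrizable.

**Lemma 2.1** *Let $U\subset\mathcal P$ be nonempty and open. There are functions $g,h$ such that $J=g^{-1}(0)$ is a nondegenerate interval, $h=0$ on $J$, and, for uncountably many $c\in J$, there is $\beta>0$ with*

$$
p_\theta:=\big(c,\ g,\ h+\beta\theta\,\lambda(|\cdot-c|)\big)\in U\qquad(\theta\in I). \tag{2.1}
$$

*Proof* Take $(c_0,g_0,h_0)\in U$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero exactly on $[-1,1]$, and equal to $1$ outside $[-2,2]$. Put $\chi_\delta(s)=\chi((s-c_0)/\delta)$. If $f$ vanishes to infinite order at $c_0$, Taylor's formula gives $\chi_\delta f\to f$ in $C^\infty(I)$ as $\delta\to0$.

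Define $g,h$ by $g(c_0)=h(c_0)=0$ and

$$
g'=\chi_\delta\big((1-\eta)g_0'+\eta\lambda(|\cdot-c_0|)\big),\qquad h'=(1-\eta)\chi_\delta h_0'.
$$

For small $\eta,\delta>0$ we have $(c_0,g,h)\in U$. Moreover, $J=I\cap[c_0-\delta,c_0+\delta]$, $h=0$ on $J$, and $|h'|\le1-\eta$. Hence (2.1) holds for all $c\in J$ near $c_0$ and all small $\beta$. □

Put

$$
Y(a,u)=\lambda(a)(1-u)-\lambda(-a)(1+u),\qquad q(z)=2z^3-z.
$$

Fix $0<\tau\le\min\{1/5,\varepsilon/6\}$. For $p=(c,g,h)\in\mathcal P$ and $\alpha\in[1/2,1]$, define

$$
T_{p,\alpha}(s,u,z)=\big(s-\tau g(s),\ \ u+\tau Y(h(s),u),\ \ z+\tau(\alpha u-q(z))\big). \tag{2.2}
$$

The first component lies between $s$ and $c$. The second is a convex combination of $u$ and one of $\pm1$. The third is nondecreasing in $z$, since $q'\le5$, and belongs to $I$ at $z=\pm1$. Therefore $T_{p,\alpha}$ is a smooth self-mapping of $I^3$. The derivative of $T_{p,\alpha}-\mathrm{Id}$ has Hilbert–Schmidt norm at most $\tau\sqrt{32}\le\varepsilon$.

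Every fixed point $(s,u,z)$ satisfies

$$
g(s)=0,\qquad u=\operatorname{sign}h(s)\ \text{ if } h(s)\ne0,\qquad \alpha u=q(z). \tag{2.3}
$$

Apply a coordinatewise method to (2.2). Induction in (1.2) shows that each $y_n$ is continuous in $(p,\alpha)$, that $y_n^1$ depends only on $g$, and that $y_n^2$ depends only on $(g,h)$.

*Proof of Theorem 1.1* It suffices to treat $d=3$, because $T$ can act as the identity on any further coordinates. Suppose that, for all $(p,\alpha)$, every cluster point of $(y_n)$ is fixed. By (2.3), the continuous functions

$$
\rho_n(p,\alpha)=\big|\alpha\,y_n^2(p)-q\big(y_n^3(p,\alpha)\big)\big|
$$

tend pointwise to zero.

We record the shape of $q$. On $K=[-1/\sqrt2,0]$ it is nonnegative and vanishes at the endpoints. Its maximum on $K$ is

$$\mu=q(z_0)=\frac{2}{3\sqrt6}\in(1/4,1/3),\qquad z_0=-1/\sqrt6.$$

Also, $q(z)>\mu$ implies $z>1/\sqrt2$, and $q(z)<-\mu$ implies $z<-1/\sqrt2$.

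*Step 1: two uniform estimates.* By (B), there are a nonempty open set $U_0\subset\mathcal P$, numbers $\alpha_0<\alpha_1$ in $[1/2,1]$, and $N_0$ such that

$$
\rho_n(p,\alpha)\le 1/20\qquad(p\in U_0,\ \alpha_0\le\alpha\le\alpha_1,\ n\ge N_0). \tag{2.4}
$$

Choose $0<\gamma\le1/20$ with

$$
\frac{\mu-\gamma}{\alpha_0}>\frac{\mu+\gamma}{\alpha_1}. \tag{2.5}
$$

Apply (B) again, now on $U_0$, to $\rho_n(\cdot,\alpha_0)+\rho_n(\cdot,\alpha_1)$. We obtain a nonempty open set $U\subset U_0$ and $N\ge N_0$ such that

$$
\rho_n(p,\alpha_0)\le\gamma,\qquad \rho_n(p,\alpha_1)\le\gamma\qquad(p\in U,\ n\ge N). \tag{2.6}
$$

*Step 2: the second coordinate can be sent to either endpoint.* Take $g,h,J$ from Lemma 2.1 for $U$. The sequence $(y_n^1)$ is determined by $g$. Choose a subsequence along which it converges, say to $s^*$. By (2.3), $s^*\in J$. Now choose $c\ne s^*$ as in the lemma and form the path (2.1).

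The third entry of $p_{\pm1}$ has sign $\pm1$ at $s^*$. Along our subsequence, every cluster point of the output is a fixed point with first coordinate $s^*$. Hence $y_n^2(p_{\pm1})\to\pm1$ along it. Fix one $n\ge N$ such that

$$y_n^2(p_{-1})\le-4/5,\qquad y_n^2(p_1)\ge4/5.$$

Write $u(\theta)=y_n^2(p_\theta)$ and $z(\theta,\alpha)=y_n^3(p_\theta,\alpha)$.

*Step 3: the third coordinate cannot follow.* By (2.4),

$$\pm q\big(z(\pm1,\alpha_0)\big)\ge 2/5-1/20>\mu.$$

So $z(-1,\alpha_0)<z_0<z(1,\alpha_0)$, and there is $\theta$ with $z(\theta,\alpha_0)=z_0$. For this $\theta$, (2.6) gives

$$
\alpha_0u(\theta)\ge\mu-\gamma. \tag{2.7}
$$

Since $u(\theta)$ is positive and does not depend on $\alpha$, (2.4) yields

$$
q\big(z(\theta,\alpha)\big)\ge\alpha u(\theta)-1/20\ge\mu-1/10>0\qquad(\alpha_0\le\alpha\le\alpha_1).
$$

The continuous function $z(\theta,\cdot)$ starts in $K$ and cannot reach an endpoint of $K$. Thus $z(\theta,\alpha_1)\in K$, and (2.6) gives $\alpha_1u(\theta)\le\mu+\gamma$. Together with (2.7), this contradicts (2.5). □

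*Proof of Theorem 1.2(ii)* Use the planar mappings formed by the first two components of (2.2). Suppose that, for every $p\in\mathcal P$, the output converges almost surely to a fixed point. By dominated convergence, the functions $p\mapsto\mathbb E\,y_n^2(p)$ are continuous and converge pointwise to a function $m$. Such a limit has a point of continuity, so $m$ has oscillation less than $1$ on some nonempty open set $U$.

Take $g,h,J$ from Lemma 2.1. The random variable $s^*=\lim y_n^1$ is determined by $g$ and the method, and it lies in $J$ almost surely. Its law has at most countably many atoms, so we can choose $c$ in (2.1) with $\mathbb P(s^*=c)=0$. Then (2.3) gives $m(p_{\pm1})=\pm1$, a contradiction. □

*Proof of Corollary 1.3* Let $d$ be $2$ or $3$, as appropriate. The set $C$ contains a cube

$$D=\Big\{a+r\sum_{i=1}^dt_ie_i:\ t\in I^d\Big\},$$

with $r>0$ and orthonormal $e_i$. The $i$th coordinate of $P_Dx$ is $\kappa(\langle x-a,e_i\rangle/r)$. Hence, when (1.1) is applied to $T=S\circ P_D$ with $S:D\to D$, the points $P_Dv_n$ and $P_Dy_n$ form a coordinatewise method for $S$.

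Take $S$ from Theorem 1.2(ii) or Theorem 1.1. We have $\operatorname{Fix}(T)=\operatorname{Fix}(S)$, and $P_D$ does not increase the distance to any point of this set. This proves the assertions about convergence and distance. Finally, $\|y_n-Ty_n\|\to0$ would imply $\operatorname{dist}(y_n,\operatorname{Fix}(T))\to0$, since $T$ is continuous with compact range. □

For the positive result we need to follow the fixed points of a convergent sequence of mappings continuously. We use the normalization, additivity and homotopy invariance of the fixed point index on relatively open subsets of a cube [17].

**Lemma 2.2** *Let $\mathcal C=C(I^k,I^k)$ with the uniform metric. There are continuous maps $\Phi_n:\mathcal C^n\to I^k$ such that $\Phi_n(R_1,\dots,R_n)$ approaches $\operatorname{Fix}(R)$ whenever $R_n\to R$ in $\mathcal C$.*

*Proof* To each finite sequence $\sigma$ of positive integers we attach a connected relatively open set $W_\sigma\subset I^k$ and an open set $O_\sigma\subset\mathcal C$. We require that each $R\in O_\sigma$ has no fixed point on the relative boundary of $W_\sigma$, has nonzero index in $W_\sigma$, and, if $|\sigma|\ge1$, satisfies

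$$
\|Rx-x\|<1/|\sigma|\qquad(x\in W_\sigma). \tag{2.8}
$$

Start with $W_\emptyset=I^k$ and $O_\emptyset=\mathcal C$. Given $R\in O_\sigma$, consider the components of

$$\{x\in W_\sigma:\ \|Rx-x\|<1/(|\sigma|+2)\}.$$

Their boundaries contain no fixed point, and only finitely many of them contain one. By additivity, some component has nonzero index. It has the required properties at level $|\sigma|+1$ for all mappings in a small ball about $R$.

By the Lindelöf property, we can list such pairs $(W_{\sigma m},O_{\sigma m})$, $m\ge1$, so that the concentric open balls $O'_{\sigma m}$ of half the radius cover $O_\sigma$. We list each pair infinitely often. Choose points $w_\sigma\in W_\sigma$ and paths $\gamma_{\sigma m}:[0,1]\to W_\sigma$ from $w_\sigma$ to $w_{\sigma m}$.

We next select a successor of $\sigma$. In $\mathbb R\times\mathcal C$, let

$$Z_\sigma=\bigcup_{m\ge1}[m-\tfrac18,m+\tfrac18]\times\overline{O'_{\sigma m}},$$

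which is a closed set. Define

$$
\pi_0^\sigma=1,\qquad
\pi_n^\sigma=\pi_{n-1}^\sigma+\frac1n\min\big\{1,\operatorname{dist}\big((\pi_{n-1}^\sigma,R_n),Z_\sigma\big)\big\}.
$$

Each $\pi_n^\sigma$ is continuous in $(R_1,\dots,R_n)$.

Suppose $R_n\to R\in O_\sigma$. Then $R_n$ eventually stays in one of the balls $O'_{\sigma m}$, and this ball occurs with arbitrarily large indices $m$. For such a large $m$, the nondecreasing sequence $(\pi_n^\sigma)$ cannot cross $[m-\frac18,m+\frac18]$, because its steps tend to zero and it stops in that interval. So it has a finite limit $\pi$. Since $\sum1/n=\infty$, we must have $(\pi,R)\in Z_\sigma$. Consequently, for some $m$,

$$
R\in O_{\sigma m}\quad\text{and}\quad|\pi_n^\sigma-m|\le1/4\ \text{ for all large }n. \tag{2.9}
$$

Finally, fix $n$. Let $m$ be an integer nearest to $\pi_n^\sigma$ and put $a=\min\{1,\,2-4|\pi_n^\sigma-m|\}$. For $t\ge0$ define recursively

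$$
L^\sigma(t)=\begin{cases}\gamma_{\sigma m}(at),& at\le1,\\ L^{\sigma m}(at-1),& at>1.\end{cases}
$$

When $m$ is not unique, $a=0$ and the value is $w_\sigma$. By induction on an integer upper bound for $t$, the point $L^\sigma(t)$ belongs to $W_\sigma$ and is jointly continuous in $(t,R_1,\dots,R_n)$.

Set $\Phi_n=L^\emptyset(n)$. Applying (2.9) $j$ times, we find $\sigma$ of length $j$ such that $R\in O_\sigma$ and $\Phi_n\in W_\sigma$ for all large $n$. By (2.8), $\|R\Phi_n-\Phi_n\|\to0$, and compactness finishes the proof. □

*Proof of Theorem 1.2(i)* We describe the method in terms of two agents. Agent $i$ chooses the $i$th coordinate of each query $v$ and observes $T_iv$. The other agent is denoted by $j$. In this proof, $T_i(r,b)$ is the value observed when agent $i$ chooses $r$ and agent $j$ chooses $b$. Call $i$ *coupled* if $T_i$ depends on $b$.

The queries are grouped in finite stages, with a timetable fixed in advance. Stage $n$ begins by querying all of $D_n^2$, where $D_n=I\cap2^{-n}\mathbb Z$. All interpolation below is piecewise linear or bilinear on these grids.

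*Sending a number.* For $\nu=(r,b,b')\in D_n^3$, agent $i$ computes

$$
\Delta_\nu=T_i(r,b')-T_i(r,b),\qquad w_\nu=(|\Delta_\nu|-1/n)^+,\qquad f_n^i=\min\Big\{1,\ n\sum_\nu w_\nu\Big\}.
$$

If $i$ is not coupled, $f_n^i=0$ for all $n$. If it is coupled, $f_n^i=1$ for all large $n$.

Let $[t]$ denote the projection of $t$ onto $[0,1]$. To send $a\in[0,1]$ to agent $i$, the agents make one query for each $\nu$ and each $0\le l<n$. Agent $i$ chooses $r$, and agent $j$ chooses $b+[na-l]\cdot(b'-b)$. From the observed values $t_{\nu,l}$, agent $i$ forms

$$
a_\nu=\frac1n\sum_{l=0}^{n-1}\Big[\frac{t_{\nu,l}-T_i(r,b)}{\Delta_\nu}\Big],\qquad
\hat a=\frac{\sum_\nu w_\nu a_\nu}{\max\{1/n,\sum_\nu w_\nu\}},
$$

omitting the terms with $w_\nu=0$. Then $\hat a\in[0,1]$ is a continuous function of the observations of agent $i$.

The numbers $[na-l]$ have sum $na$. All but at most one of them equal $0$ or $1$, and these are recovered exactly. Hence $|\hat a-a|\le1/n$ whenever $f_n^i=1$. Numbers in $I$ are sent after rescaling.

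*Three candidates.* At stage $n$ the agents compute the following.

(a) Each agent sets $s_n^i=(1-\frac1n)s_{n-1}^i+\frac1nT_i(s_{n-1}^i,0)$, with $s_0^i=0$. By [4], this recursion converges to a fixed point for every continuous self-mapping of an interval. So $s_n^i\to s^i=T_i(s^i,0)$.

(b) Agent $j$ holds $s_n^j$ while agent $i$ runs through $D_n$ and interpolates. The resulting mappings converge uniformly to $T_i(\cdot,s^j)$. Lemma 2.2, with $k=1$, gives points $p_n^i$ approaching $\operatorname{Fix}(T_i(\cdot,s^j))$. This is done for both values of $i$.

(c) Agent 2 sends the values of $T_2$ on $D_n^2$. Agent 1 interpolates them together with those of $T_1$, and applies Lemma 2.2 with $k=2$. It keeps the first coordinate of the result as $q_n^1$ and sends back the second, which is received as $q_n^2$. If both agents are coupled, the interpolants converge uniformly to $T$, so $(q_n^1,q_n^2)$ approaches $\operatorname{Fix}(T)$.

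The agents finally exchange $f_n^1,f_n^2$ and output

$$
y_n^i=(1-f_n^i)s_n^i+f_n^i\big((1-\hat f_n^j)p_n^i+\hat f_n^jq_n^i\big).
$$

This is a coordinatewise method. If neither agent is coupled, $y_n\to(s^1,s^2)\in\operatorname{Fix}(T)$. If only $i$ is coupled, then $y_n^j\to s^j$ and $y_n^i-p_n^i\to0$, so every cluster point is fixed. If both are coupled, then $y_n^i-q_n^i\to0$ for both $i$, and (c) applies. □

We turn to infinite dimension. Let $V$ be the set of finite words in $\{0,1\}$, with empty word $o$. Give the vertices independent labels $\zeta_v=(\xi_v,\eta_v)$, uniformly distributed on $\{-1,1\}\times I$. A *factor field* is a random family $(u_v)_{v\in V}$ of the form

$$u_v=F\big((\zeta_{vw})_{w\in V}\big),$$

with one measurable scalar- or vector-valued function $F$. Put $M=2000$ and, for $u\in I^V$, define

$$
G_v(u)=\kappa\big(M(2\xi_vu_{v0}u_{v1}+\eta_v)\big).
$$

**Lemma 2.3** *Every $I$-valued factor field satisfies $\mathbb E|u_o-G_o(u)|\ge1/M$.*

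*Proof* Suppose the contrary, and put $X=\xi_ou_0u_1$. Since $\eta_o$ is independent of $X$, we have $\mathbb P(|G_o|<1)\le1/M$. The variables $u_0,u_1$ are independent and have the law of $u_o$. Therefore

$$
\mathbb E|u_o|\ge1-2/M,\qquad \mathbb E|X|\ge1-4/M. \tag{2.10}
$$

If $|X|\ge3/4$, then $G_o=\operatorname{sign}X$. So in all cases $|G_o-X|\le8(1-|X|)$. It follows that $\mathbb E|u_o-X|\le33/M$, and hence

$$\|u_o-X\|_2^2\le66/M<1/16.$$

Let $\mathcal F_n$ be generated by the labels $\zeta_v$ with $|v|<n$, and put $e_n=\|\mathbb E(u_o\mid\mathcal F_n)\|_2$. As $\mathbb EX=0$, we have $e_0\le1/4$. For $n\ge1$, independence of the two subtrees gives

$$
\mathbb E(X\mid\mathcal F_n)=\xi_o\,\mathbb E(u_0\mid\mathcal F_n)\,\mathbb E(u_1\mid\mathcal F_n),
$$

whose $L^2$ norm is $e_{n-1}^2$. Thus $e_n\le e_{n-1}^2+1/4$, and by induction $e_n\le1/2$. Martingale convergence gives $\|u_o\|_2\le1/2$, contrary to (2.10). □

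*Proof of Theorem 1.4* Let $H$ be the space of families $(u,s)=(u_v,s_v)_{v\in V}$ with

$$\|(u,s)\|^2=\sum_{v\in V}4^{-|v|}(u_v^2+s_v^2)<\infty.$$

The weights are summable, so $Q=(I\times[0,1])^V$ is compact and convex. The projection $P_Q$ acts coordinatewise. Let $x^*$ be the point with $u_v=0$ and $s_v=1$ for all $v$.

Fix $\Lambda\ge1$, and choose $L\ge1$ so large that

$$
\delta:=\Big(1-\frac1{4M}\Big)^{2^L}\quad\text{satisfies}\quad\Lambda\delta\le\min\Big\{\frac1{2M},\frac\varepsilon2\Big\}.
$$

Define $R:Q\to Q$ by $R(u,s)=(u',s')$, where

$$
u_v'=(1-s_v)G_v(u),\qquad s_v'=\prod_{|w|=L}\Big(1-\tfrac12|u_{vw}-u_{vw}'|\Big).
$$

The pair $(u_v',s_v')$ is a Lipschitz function of the coordinates at the vertices $vw$ with $|w|\le L+1$, with a constant independent of $v$ and of the labels. Each vertex is involved for at most $L+2$ values of $v$, and the corresponding weights differ by a factor of at most $4^{L+1}$. Hence $R$ is Lipschitz, uniformly in the labels.

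At a fixed point we have $u'=u$. This forces $s=s'\equiv1$, and then $u=u'\equiv0$. Conversely, $Rx^*=x^*$. So $\operatorname{Fix}(R)=\{x^*\}$.

Now let $(u,s)$ be a $Q$-valued factor field with $\mathbb Es_o\le1/(2M)$. By Lemma 2.3,

$$\mathbb E|u_o-u_o'|\ge1/M-\mathbb Es_o\ge1/(2M).$$

The $2^L$ factors in $s_o'$ depend on disjoint subtrees. They are therefore independent and identically distributed, and we conclude that

$$
\mathbb Es_o\le\frac1{2M}\quad\Longrightarrow\quad\mathbb Es_o'\le\delta. \tag{2.11}
$$

The point $x_1=0$ is a factor field. Linear combinations, $P_Q$, $G$ and $R$ all preserve factor fields. So all the iterates below are factor fields.

For (ii), take $T=R$. We claim that $\mathbb Es_o(x_n)\le\delta$ for all $n$. This is clear for $n=1$. If it holds up to $n$, then $\mathbb Es_o(P_Qv_n)\le\Lambda\delta\le1/(2M)$, and (2.11) gives it for $n+1$. Consequently $\mathbb E|s_o(y_n)|\le\Lambda\delta\le\varepsilon/2$. Since $\|y_n-x^*\|\le1/2$ implies $s_o(y_n)\ge1/2$, Markov's inequality proves (1.3).

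For (i), take $\Lambda=1$ and $T=(1-\tau)\mathrm{Id}+\tau R$, with $\tau>0$ so small that $T-\mathrm{Id}$ is $\varepsilon$-Lipschitz. The fixed point set is unchanged. The inequality $\mathbb Es_o\le\delta$ is preserved by $R$ and by convex combinations, so the same argument applies.

For (iii), take $T(u,s)=((1-\tau)u+\tau G(u),\,s)$, again with small $\tau>0$. If $(u,s)=P_Qy_n$, then

$$\|y_n-Ty_n\|\ge\|P_Qy_n-Ty_n\|\ge\tau|u_o-G_o(u)|.$$

The variable $|u_o-G_o(u)|$ is at most $2$ and has mean at least $1/M$. It is therefore at least $1/(2M)$ with probability at least $1/(4M)$, and $c=\tau/(4M)$ works.

For the last assertion, let $E_n$ be the event $\|y_n-x^*\|>1/2$ in cases (i) and (ii), and the event $\|y_n-Ty_n\|\ge c$ in case (iii). Choose the method independently of the labels. The probabilities of the $E_n$ are bounded below by a positive constant, so Fatou's lemma gives

$$\mathbb E\Big(\limsup_{N\to\infty}\frac1N\sum_{n\le N}\mathbf 1_{E_n}\Big)>0.$$

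By Fubini's theorem, there is a choice of labels for which the events $E_n$ occur with positive upper density, with positive probability. Since $T$ is Lipschitz, $y_n$ stays a fixed distance away from $\operatorname{Fix}(T)$ at those indices. □

**Remark 2.4** For continuous mappings with a unique fixed point, positive methods fail on every infinite-dimensional compact convex set $C\subset H$, for a suitable starting point. Choose an orthonormal sequence $(e_i)$ in the linear span of $C-C$. Each $e_i$ is a positive multiple of some $c_i-c_i'$ with $c_i,c_i'\in C$. Then

$$t\mapsto\sum_{i\ge1}2^{-i}\big(t_ic_i+(1-t_i)c_i'\big)$$

embeds $[0,1]^{\mathbb N}$, and hence $Q$, affinely and homeomorphically in $C$. It remains to transport the mappings of Theorem 1.4(i) to the image and compose them with the metric projection onto it.
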